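# Quasi-Static Multiple-Antenna Channels With Smooth Fading: The Logarithmic Term With Transmitter CSI, and the Constant Term Without It at Small Error Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M^*$ be the largest size of a code with blocklength $n$ and error probability $\epsilon$ for a quasi-static fading channel with $t$ transmit and $r$ receive antennas. Yang, Durisi, Koch, and Polyanskiy proved that $\log M^*=nC_\epsilon+O(\log n)$, where $C_\epsilon$ is the outage capacity. We sharpen this result for fading matrices with a smooth positive density.

Without channel state information (CSI) at the transmitter, we determine $M^*$ up to a factor $1+o(1)$, provided that the outage-optimal covariance matrix is a unique, full-rank, nondegenerate minimizer. This holds for all sufficiently small $\epsilon$. With receiver CSI, $\log M^*=nC_\epsilon+\frac12\log n+c_{\rm rx}+o(1)$. With no CSI, $\log M^*=nC_\epsilon+\frac{1-d}2\log n+c_{\rm no}+o(1)$, where $d=m(2t-m)$ and $m=\min\{t,r\}$. We give formulas for both constants.

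With transmitter CSI, we show for every $\epsilon\in(0,1)$ that $\log M^*=nC_\epsilon+\frac12\log n+O(1)$, whether or not the receiver has CSI.

## I. Introduction

When a codeword is shorter than the coherence time of a wireless channel, it sees a single random fading matrix. The usual figure of merit for this *quasi-static* channel is the outage capacity $C_\epsilon$, the largest rate that the fading fails to support with probability at most $\epsilon$. Yang, Durisi, Koch, and Polyanskiy [1] justified its use at finite blocklength. For multiple-input multiple-output (MIMO) channels with regular fading, they proved that

$$\log M^*(n,\epsilon)=nC_\epsilon+O(\log n),\tag{1}$$

with or without CSI at the transmitter (CSIT) or at the receiver (CSIR).

There is no $\sqrt n$ term in (1), so the whole finite-blocklength effect lies in the remainder. The remainder also contains the value of CSIR, which does not affect $C_\epsilon$. This paper evaluates it.

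*Previous results.* The proofs in [1] confine the coefficient of $\log n$ to the intervals in Table I. The case of one transmit antenna was treated earlier in [2]. MolavianJazi and Laneman [3] gave a normal approximation with CSIR. Font-Segura, Martinez, and Guillén i Fàbregas [4] expanded the random-coding union bound, an achievability bound, around the outage probability.

For the nonfading Gaussian channel, the logarithmic term is $\frac12\log n$ [5], [6]. Moulin [7] bounded the constant term for memoryless channels. For the Gaussian channel, Taricco [8] recently reduced the gap between random coding and Shannon's cone-packing converse [9] to Euler's constant $\gamma_{\rm E}$. The same gap has to be closed to obtain an exact constant here.

*Contributions.* Our results are listed in Table I. They hold for all numbers of antennas, and for both maximal and average error probability. All of them assume a smooth positive fading density. The last two rows also assume that the outage-optimal covariance matrix is unique and has full rank, and the last row assumes a nondegenerate Hessian. Proposition 1 verifies these assumptions for small $\epsilon$.

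**Table I.** The difference $\log M^*(n,\epsilon)-nC_\epsilon$.

| CSI | Coefficient of $\log n$ in [1] | This paper |
|---|---|---|
| both ends | in $[-1-rt,\ 1+m/2]$ | $\frac12\log n+O(1)$ |
| transmitter | in $[-1-rt,\ 1+m/2]$ | $\frac12\log n+O(1)$ |
| none | in $[-1-rt,\ 1+r^2/2]$ | $\frac{1-d}2\log n+c_{\rm no}+o(1)$ |
| receiver | in $[-1-rt,\ 1+r^2/2]$ | $\frac12\log n+c_{\rm rx}+o(1)$ |

The constant $c_{\rm rx}$ contains the value of a concave log-determinant program. This program describes how the Gram matrices of the codewords should fluctuate around the optimal covariance matrix. For i.i.d. Rayleigh fading with $t\ge2$, $r=1$, and small $\epsilon$, we solve it in closed form. The isotropic codewords studied in [1] then attain $c_{\rm rx}$ up to an explicit rate, and not beyond it.

*Proof techniques.* The exact constants rest on a nonasymptotic converse (Theorem 4) that strengthens the meta-converse [5] by a Gumbel variable. It follows from a one-sided version of Šidák's inequality [10] for rare events (Lemma 3). Hoehner and Kur [11] used Šidák's inequality to study the optimality of random partial coverings of the sphere. Lemma 3 is close to the inequalities of Nakamura and Tsuji [12] and of Mulgund [13], and the tilted truncated Gaussian in its proof comes from [13]. That Gaussian increments force Poisson statistics is an idea from Ruzmaikina and Aizenman [14].

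Our auxiliary output distributions are unitarily invariant and not of product form, as in [15]. The averaging over the fading refines [2, Lem. 4]. Without CSI we use unitary space-time codewords [16], and the loss $\frac d2\log n$ is analogous to the redundancy of Clarke and Barron [17].

*Notation.* We write $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^{\mathsf H}B$ and $\|A\|^2=\langle A,A\rangle$. The space $\mathbb H_r$ of Hermitian $r\times r$ matrices carries this inner product and the corresponding Lebesgue measure. Logarithms are natural.

The letter $K$ denotes positive constants that do not depend on $n$ or on the code, and that may change from line to line. The symbol $\tilde O(a_n)$ means $O(a_n\log^Kn)$. Error terms are uniform on the events under discussion.

The variables $\eta,T,G$ are independent of each other and of everything else. Here $\eta$ is standard normal with density $\phi$, $T$ is exponential with mean one, and $\mathbb P[G\le v]=\exp(-e^{-v})$, so that $\mathbb E G=\gamma_{\rm E}$.

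## II. System Model

The channel is

$$Y=XH+W,\tag{2}$$

where $X\in\mathbb C^{n\times t}$ and $H\in\mathbb C^{t\times r}$. The noise $W$ is independent of $H$ and has i.i.d. $\mathcal{CN}(0,1)$ entries. We set $m=\min\{t,r\}$.

A code maps each of $M$ messages to a codeword with $\|X\|^2\le n\rho$. With CSIT the codeword may depend on $H$, and the constraint holds for every value of $H$. With CSIR the decoder sees $H$ as well as $Y$. The error probability of each message is averaged over $H$ and $W$.

We write $M^*_{\rm no}$, $M^*_{\rm rx}$, $M^*_{\rm tx}$, and $M^*_{\rm rt}$ for the largest $M$ with maximal error probability at most $\epsilon\in(0,1)$. The subscripts stand for no CSI, CSIR, CSIT, and both. We prove achievability for maximal error probability and converses for average error probability, so our results hold under either criterion.

The following condition is assumed throughout.

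**Condition 1.** The matrix $H$ has a positive, infinitely differentiable density $p$.

Rayleigh and Rician fading with any nonsingular correlation satisfy it. No tail condition is needed. Densities with zeros, which [1] allows, are excluded.

## III. Asymptotic Results and Preview

Let $\mathcal U=\{Q\succeq0:\operatorname{tr}Q\le\rho\}$, and put

$$C_Q(h)=\log\det(I_r+h^{\mathsf H}Qh),\qquad F(Q,c)=\mathbb P[C_Q(H)<c].$$

For $c>0$ the set $\{C_Q=c\}$ has measure zero, so $F$ is continuous on $\mathcal U\times(0,\infty)$. The outage capacities with and without CSIT are the solutions of

$$\mathbb P\Big[\max_{Q\in\mathcal U}C_Q(H)<C^{\rm tx}_\epsilon\Big]=\epsilon,\qquad \min_{Q\in\mathcal U}F(Q,C^{\rm no}_\epsilon)=\epsilon.$$

Section IV treats the case with CSIT under Condition 1 alone. Section V treats the case without CSIT and uses two more conditions.

**Condition 2.** The function $F(\cdot,C_\epsilon^{\rm no})$ has a unique minimizer $Q_*$ in $\mathcal U$, and $Q_*\succ0$.

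**Condition 3.** Its Hessian at $Q_*$ is positive definite on the traceless Hermitian matrices.

**Proposition 1.** *Under Condition 1, for every $\rho>0$ there is an $\epsilon_0>0$ such that Conditions 2 and 3 hold for all $\epsilon<\epsilon_0$.*

*Proof:* See Appendix G.

## IV. CSI Available at the Transmitter

Write a codeword as $\sqrt n\,\Phi U$, where $\Phi$ has orthonormal columns. The receiver then faces the effective channel $A=UH$. Before decoding, it can estimate $A^{\mathsf H}A$ from $Y^{\mathsf H}Y$, but this determines $A$ only up to a unitary factor. A transmitter that knows $H$ can remove the ambiguity by making $A$ positive semidefinite. This suggests that CSIR is then worth little, and the next theorem confirms it.

**Theorem 2.** *Under Condition 1, for every $\epsilon\in(0,1)$ and $l\in\{{\rm tx},{\rm rt}\}$,*

$$\log M^*_l(n,\epsilon)=nC^{\rm tx}_\epsilon+\tfrac12\log n+O(1).$$

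*Proof:* See Appendix F.

## V. CSI Not Available at the Transmitter

### A. Converse

The converse starts from a Gaussian inequality. It says that a union of rare half-spaces is essentially no more likely than a union of independent events with the same probabilities.

**Lemma 3.** *There is an absolute constant $a_0$ with the following property. Let $\eta_1,\dots,\eta_M$ be jointly Gaussian standard normal variables, and let $a_j\ge a\ge a_0$ for all $j$. Then*

$$\mathbb P[\eta_j\le a_j\text{ for all }j]\ge\exp\Big(-(1+e^{-a^2/4})\sum_j\mathbb P[\eta_j>a_j]\Big).$$

We apply it to a receiver whose observation has been split into two parts.

**Theorem 4.** *Let $J$ be uniform on $\{1,\dots,M\}$, and let $Y_1$ have conditional density $p(y|j)$ with respect to a $\sigma$-finite measure. Let $X_2$ be a complex random vector, jointly distributed with $(J,Y_1)$. Let $Y_2=X_2+W_2$, where $W_2\sim\mathcal{CN}(0,I)$ is independent of $(J,Y_1,X_2)$. Take any integrable $q>0$, any measurable $\hat x(\cdot)$, and any $L\ge8a_0^2$, and set*

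$$\beta=\max\{L,\|X_2-\hat x(Y_1)\|^2\}.$$

*Then every decoder of $J$ from $(Y_1,Y_2)$ has average error probability at least*

$$\mathbb P\Big[\log\frac{p(Y_1|J)}{q(Y_1)}+\beta+\sqrt{2\beta}\,\eta\le T+G\Big]-\frac{1+e^{-L/2}}M\int q-4e^{-L/32}.\tag{3}$$

*Proof:* See Appendix A for both results.

### B. Asymptotic Analysis

Let $R=C^{\rm no}_\epsilon$, $A=Q_*^{1/2}H$, and $\Gamma=I_r+A^{\mathsf H}A$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the nonzero eigenvalues of $A^{\mathsf H}A$, and put

$$\nu=\operatorname{tr}(I_r-\Gamma^{-1}),\qquad V=\operatorname{tr}(I_r-\Gamma^{-2}).$$

Let $f$ be the density of $C_{Q_*}(H)$, and let $\mathbb E_c$ denote expectation given $C_{Q_*}(H)=c$. The two constants share the term

$$c_0=\frac12\log(2\pi e)-\gamma_{\rm E}+\frac12\mathbb E_R[\nu^2]-\frac1{2f(R)}\frac{d}{dc}\big(f(c)\,\mathbb E_c[V]\big)\Big|_{c=R}.$$

Let $p_*$ be the density of $A$. Let $\bar p_*(A)$ be the average of $p_*(OA)$ over Haar-distributed unitary $t\times t$ matrices $O$.

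**Theorem 5 (no CSI).** *Under Conditions 1 and 2, with $d=m(2t-m)$,*

$$\log M^*_{\rm no}(n,\epsilon)=nR+\frac{1-d}2\log n+c_{\rm no}+o(1),$$

*where*

$$\begin{aligned}c_{\rm no}={}&c_0+\frac d2-\frac m2\log(2\pi)+\frac12\log m+\sum_{i=1}^m\log(t-i)!-rR\\&+\mathbb E_R\Big[(r-t)\sum_{i=1}^m\log\lambda_i+\log\frac{p_*(A)}{\bar p_*(A)}\Big].\end{aligned}$$

The number $d$ is the dimension of the orbit $\{OA\}$, which is the part of the effective channel that $A^{\mathsf H}A$ does not reveal.

For the case with CSIR, fix $H=h\ne0$. Let $Z\in\mathbb C^{t\times r}$ have i.i.d. $\mathcal{CN}(0,1)$ entries, and let $N$ be an independent standard Gaussian element of $\mathbb H_r$. Let $\mathcal N_h$ be the covariance operator of

$$\big(\Gamma^{-1/2}(A^{\mathsf H}Z+Z^{\mathsf H}A+N)\Gamma^{-1/2},\ \operatorname{tr}N\big)\in\mathbb H_r\times\mathbb R.\tag{4}$$

It is nonsingular because $A\ne0$. For $\Delta\in\mathbb H_t$, put

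$$\mathcal L_h\Delta=(\Gamma^{-1/2}h^{\mathsf H}\Delta h\,\Gamma^{-1/2},\,0).$$

Let $\mathcal H$ be the Hessian of Condition 3 divided by $f(R)$. For a positive semidefinite operator $\Sigma$ on the traceless matrices in $\mathbb H_t$, define the concave function

$$\Psi(\Sigma)=\mathbb E_R\big[\log\det(\mathcal N_H+\mathcal L_H\Sigma\mathcal L_H^*)\big]-\operatorname{tr}(\mathcal H\Sigma).$$

**Theorem 6 (CSIR).** *Under Conditions 1–3,*

$$\log M^*_{\rm rx}(n,\epsilon)=nR+\frac12\log n+c_{\rm rx}+o(1),\qquad c_{\rm rx}=c_0+\frac12\max_{\Sigma\succeq0}\Psi(\Sigma).$$

*If all codewords must satisfy $X^{\mathsf H}X=nQ_*$, the same expansion holds with $\Psi(0)$ in place of the maximum.*

*Proof of Theorems 5 and 6:* See Appendices B–E.

The constant $c_{\rm rx}$ is attained by random codewords with Gram matrices $nQ_*+\sqrt n\,\Delta$, where $\Delta$ is asymptotically Gaussian with the maximizing covariance $\Sigma$. The first term of $\Psi$ accounts for the information carried by $\Delta$. The second accounts for the added outage probability.

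## VI. An Example

Let $r=1$, $t\ge2$, and $H\sim\mathcal{CN}(0,I_t)$. Here $F(Q,c)$ depends only on $Q/(e^c-1)$, so $\epsilon_0$ in Proposition 1 does not depend on $\rho$. Take $\epsilon<\epsilon_0$. By symmetry, $Q_*=(\rho/t)I_t$.

Let $P_t$ be the distribution function of $\|H\|^2$, let $x=P_t^{-1}(\epsilon)$, and let $\lambda=\rho x/t$. Then $R=\log(1+\lambda)$, $d=2t-1$, and

$$c_0=\frac12\log(2\pi e)-\gamma_{\rm E}-\frac{2+(t-1-x)(2+\lambda)}{2(1+\lambda)},$$

$$c_{\rm no}=c_0+t-\frac12\log(2\pi e)+\log\frac{(t-1)!}{\lambda^{t-1}(1+\lambda)}.$$

Let $\Theta$ be a uniform unit vector. For traceless $E$ we have

$$F(Q_*+E,R)=\mathbb E\Big[P_t\Big(\frac{x}{1+t\,\Theta^{\mathsf H}E\Theta/\rho}\Big)\Big],\qquad \mathbb E[(\Theta^{\mathsf H}E\Theta)^2]=\frac{\|E\|^2}{t(t+1)}.$$

Differentiating twice shows that $\mathcal H$ is $\frac{x(t+1-x)}{\rho(t+1)(1+\lambda)}$ times the identity. By concavity and symmetry we may take $\Sigma$ to be $\sigma^2$ times the identity. With $y=\sigma^2x^2(t-1)/(2t\lambda)$,

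$$\Psi=\log\frac{2\lambda}{(1+\lambda)^2}+\log(1+y)-\frac y\alpha,\qquad\alpha=\frac{1+\lambda}{2(t+1-x)}.$$

Hence

$$c_{\rm rx}=c_0+\frac12\log\frac{2\lambda}{(1+\lambda)^2}+\frac12\Big(\log\alpha-1+\frac1\alpha\Big)\mathbb 1\{\alpha>1\}.$$

Isotropic codewords, those with $X^{\mathsf H}X=(n\rho/t)I_t$, therefore attain $c_{\rm rx}$ if and only if $R\le\log(2(t+1-x))$. As $\rho\to\infty$, their loss in the constant term is $R/2+O(1)$ nats.

## VII. Conclusion

Under Conditions 1–3, CSIR multiplies the largest code size by $(1+o(1))\,e^{c_{\rm rx}-c_{\rm no}}n^{d/2}$ when the transmitter has no CSI. When the transmitter has CSI, Condition 1 alone implies that the factor is bounded. We have not determined the constant terms with CSIT. Nor have we treated the case without CSIT in which the optimal covariance matrix is singular or not unique.

## Appendix A. Proofs of Lemma 3 and Theorem 4

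### 1) Proof of Lemma 3

By continuity we may assume that $\eta_j=\langle v_j,Z\rangle$, where $Z$ is a real standard Gaussian vector and the $v_j$ are linearly independent unit vectors. Put $\delta=e^{-a^2/4}$ and $\mathcal E_x=\{\eta_j\le x_j\text{ for all }j\}$. The function

$$x\mapsto\log\mathbb P[\mathcal E_x]+(1+\delta)\sum_j\mathbb P[\eta>x_j]$$

is continuous on the compact set $\prod_j[a_j,\infty]$ and vanishes at $(\infty,\dots,\infty)$. It suffices to show that a minimizer $x$ has no finite coordinate.

Suppose it has one, and discard the infinite coordinates. Each remaining $x_j$ can be increased, so

$$\mu_j:=\partial_j\log\mathbb P[\mathcal E_x]\ge(1+\delta)\phi(x_j).$$

Differentiating $\mathbb P[\mathcal E_x]$ with respect to a translation of $Z$ gives $\bar z:=\mathbb E[Z|\mathcal E_x]=-\sum_j\mu_jv_j$. Hence $\sum_j\mu_j\langle v_j,\bar z\rangle=-\|\bar z\|^2\le0$, and $\mathbb E[\eta_j|\mathcal E_x]\le0$ for some $j$.

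Let $g$ be the density of this $\eta_j$ given $\mathcal E_x$. It is supported on $(-\infty,x_j]$, and $g(x_j)=\mu_j$. The ratio $g/\phi$ is log-concave, because marginals of log-concave functions are log-concave [18]. On the same half-line, consider the density

$$\tilde g(s)=\frac{\phi(s-\theta)}{\mathbb P[\eta\le x_j-\theta]},\qquad\theta=2\phi(x_j).$$

If $a_0$ is large, then

$$\tilde g(x_j)=\phi(x_j)\big(1+O(x_j\phi(x_j))\big)<(1+\delta)\phi(x_j).$$

Thus $g(x_j)>\tilde g(x_j)$, and the mean of $\tilde g$, which equals $\theta-\tilde g(x_j)$, is positive.

Since $g/\tilde g$ is log-concave, the set $\{g\ge\tilde g\}$ is an interval $[s_0,x_j]$. Therefore $\int(s-s_0)(g-\tilde g)\,ds\ge0$, and $g$ also has positive mean. This is a contradiction. ∎

### 2) Proof of Theorem 4

Fix $y$ and put $w_j=p(y|j)/q(y)$. Let $b_1,\dots,b_M$ be independent, with $b_j$ distributed as $X_2-\hat x(y)$ given $J=j$ and $Y_1=y$. The optimal success probability is

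$$\frac1M\int q(y)\,\mathbb E_{W_2}\max_j\mathbb E_{b_j}\big[w_je^{2\langle b_j,W_2\rangle-\|b_j\|^2}\big].$$

We move the inner expectations outside the maximum. If $\|b_j\|^2<L$, we also multiply the $j$th term by an independent lognormal variable of mean one, whose logarithm has variance $2(L-\|b_j\|^2)$. By Jensen's inequality, neither step decreases the expression. Given the $b_j$, the $j$th term is now $e^{u_j}$, where

$$u_j=\log w_j-\beta_j+\sqrt{2\beta_j}\,\eta_j,\qquad\beta_j=\max\{L,\|b_j\|^2\},$$

and the $\eta_j$ are jointly Gaussian and standard. Put

$$s_j=\mathbb P[\log w_j+\beta_j+\sqrt{2\beta_j}\,\eta>T+G].$$

It suffices to prove

$$\mathbb E\max_je^{u_j}\le1+e^{-L/2}+\sum_jw_j(s_j+4e^{-L/32}),\tag{5}$$

since averaging (5) over the $b_j$ and integrating against $q/M$ gives (3).

An index with $w_j>1$ adds at most $\mathbb Ee^{u_j}=w_j$ to the left side of (5). For such an index, Chernoff's bound gives

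$$1-s_j\le\mathbb E[e^{(T+G)/2}]\,e^{-\beta_j/4}\le2\sqrt\pi\,e^{-L/4}.$$

It therefore adds at least $w_j$ to the right side, and we may assume that all $w_j\le1$.

For $v\ge-L/2$, the event $\{u_j>v\}$ has the form $\{\eta_j>a_j\}$ with $a_j\ge\sqrt{L/8}$. Lemma 3 gives

$$\mathbb P[\max_ju_j>v]\le1-e^{-x},\qquad x=(1+e^{-L/32})\sum_j\mathbb P[u_j>v].$$

By concavity, with $x_0=e^{-v}$,

$$1-e^{-x}\le\big[1-e^{-x_0}(1+x_0)\big]+e^{-x_0}x.$$

We insert this into $\mathbb E\max_je^{u_j}=\int e^v\,\mathbb P[\max_ju_j>v]\,dv$. The range $v<-L/2$ contributes at most $e^{-L/2}$. The bracket contributes at most $\int_0^\infty x_0^{-2}(1-e^{-x_0}(1+x_0))\,dx_0=1$. Finally,

$$\int e^v\,\mathbb P[G\le v]\,\mathbb P[u_j>v]\,dv=\mathbb E\big[e^{u_j}\mathbb 1\{u_j>T+G\}\big]=w_js_j$$

by exponential tilting. This proves (5). ∎

## Appendix B. Auxiliary Results

In the remaining appendices, $R$ is the outage capacity of the case at hand, and $b=\log M-nR$.

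### 1) The output statistics

Write a codeword as $x=\sqrt n\,\Phi U$, with $\Phi^{\mathsf H}\Phi=I$ and $U^{\mathsf H}U=Q=x^{\mathsf H}x/n$. Unless stated otherwise, $U=Q^{1/2}$. From now on $A=UH$, and $\Gamma,\lambda_i,\nu,V$ are computed from this $A$. Define

$$Z=\Phi^{\mathsf H}W,\qquad N=\sqrt n\,(W^{\mathsf H}W/n-I_r),\qquad D=A^{\mathsf H}Z+Z^{\mathsf H}A+N.$$

The law of $\omega=(Z,N)$ does not depend on $\Phi$. Its first two moments are those of the Gaussian pair in (4), and each higher moment is bounded in $n$. We have

$$S:=\frac{Y^{\mathsf H}Y}n=\Gamma+\frac D{\sqrt n},\qquad B:=\frac{\Phi^{\mathsf H}Y}{\sqrt n}=A+\frac Z{\sqrt n},$$

$$\Omega:=S-B^{\mathsf H}B=I_r+\frac N{\sqrt n}-\frac{Z^{\mathsf H}Z}n.$$

The matrix $n\Omega$ is Wishart with $n-t$ degrees of freedom, and it is independent of $(H,Z)$.

The central quantity is

$$\Xi=n\log\det S+nr-\|W\|^2-nR.$$

Let $\mathcal G$ be the event that $\|\omega\|$, $|\eta|$, $T$, and $|G|$ are all at most $3\log n$. By Bernstein's inequality, $\mathbb P[\mathcal G^c]=O(n^{-3})$. We call $\mathcal G\cap\{|\Xi|\le\log^4n\}$ *the window*.

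Since $\|\Gamma^{-1/2}D\Gamma^{-1/2}\|\le3\|\omega\|$, Taylor's theorem gives, on $\mathcal G$ and uniformly in $A$,

$$\Xi=n(C_Q(H)-R)+\sqrt n\,\xi-\xi_2+\tilde O(n^{-1/2}).\tag{6}$$

Here

$$\xi=2\langle A\Gamma^{-1},Z\rangle-\langle I_r-\Gamma^{-1},N\rangle,\qquad\xi_2=\tfrac12\|\Gamma^{-1/2}D\Gamma^{-1/2}\|^2.$$

In an eigenbasis of $\Gamma$ we have $\mathbb E|D_{ij}|^2=1+\lambda_i+\lambda_j$, with $\lambda_i=0$ for $i>m$. Hence, given $A$,

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=V,\qquad\mathbb E\xi_2=(r^2-\nu^2)/2.\tag{7}$$

### 2) Averaging over the fading

Let $\Theta=H/\|H\|$. We allow $U$ to be a measurable function of $\Theta$, subject to $\|U\|^2\le\rho$ and $\|U\Theta\|\ge1/K$. Then $C_Q$ increases along each ray, and we write $h_\Theta$ for the point of the ray where it equals $R$. By (6), $H=h_\Theta+\tilde O(n^{-1/2})$ in the window.

Let $g(c,\theta)$ be the joint density of $(C_Q(H),\Theta)$. Polar coordinates and Condition 1 show that, for $c$ near $R$, it is bounded above and below and has bounded derivatives in $c$, uniformly in $\theta$ and $U$. Put $F=\mathbb P[C_Q(H)<R]$ and $f=\int g(R,\theta)\,d\theta$. Let $\mathbb E_R$ be the expectation under which $H=h_\Theta$ and $\Theta$ has density $g(R,\cdot)/f$. Define

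$$\kappa=\frac{r^2-\mathbb E_R[\nu^2]}2+\frac1{2f}\frac{d}{dc}\int g(c,\theta)V\,d\theta\,\Big|_{c=R}.$$

This quantity is bounded. For $Q=Q_*$,

$$\kappa+\gamma_{\rm E}=\frac{r^2+1}2+\frac12\log(2\pi)-c_0.\tag{8}$$

We call $\psi$ *admissible* if it is a function of $(\Theta,\omega,\eta,T,G)$ with $|\psi|\le\tilde O(1)(1+\|\omega\|+|\eta|+T+|G|)^2$.

**Lemma 7.** *For admissible $\psi$, uniformly in $U$,*

$$\mathbb P[\Xi+\psi\le0]=F+\frac fn(\kappa-\mathbb E_R\psi)+\tilde O(n^{-3/2}).$$

*The same holds with strict inequality.*

*Proof:* Fix $(\Theta,\omega,\eta,T,G)$ in $\mathcal G$, and regard $\xi$ and $\xi_2$ as functions of $c=C_Q(H)$. By (6), $\Xi+\psi$ has the sign of $c-R$ unless $c-R=\tilde O(n^{-1/2})$. In that range we expand around $c=R$. The event then lies between two events of the form

$$c\le R-\frac\xi{\sqrt n}+\frac{\xi\xi'+\xi_2-\psi}n\pm\tilde O(n^{-3/2}),$$

where primes denote derivatives in $c$ and everything is evaluated at $R$. The integral of $g$ from $R$ to this threshold is

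$$-\frac{g\xi}{\sqrt n}+\frac1n\Big(\frac12(g\xi^2)'+g(\xi_2-\psi)\Big)+\tilde O(n^{-3/2}).$$

Now integrate over $\theta$, take expectations, and use (7). By the Cauchy–Schwarz inequality, removing the restriction to $\mathcal G$ costs $\tilde O(n^{-3/2})$. ∎

Let $\mathsf k(s)=e^{-s}\mathbb 1\{s\ge0\}$. Applying Lemma 7 to $\psi$ and to $\psi-T$ gives

$$\mathbb E[\mathsf k(\Xi+\psi)]=\mathbb P[0\le\Xi+\psi\le T]=\frac{f+o(1)}n.\tag{9}$$

We also need two facts about the nonzero eigenvalues $a_1\ge\dots\ge a_m$ of $\Theta^{\mathsf H}\Theta$. For uniform $\Theta$, their ratios are distributed as those of a Wishart matrix. Its eigenvalue density is proportional to $\prod_ia_i^{|t-r|}e^{-a_i}\prod_{i<j}(a_i-a_j)^2$ [19], which is at most $K\prod_ie^{-a_i/2}$. Comparison with independent exponential variables shows that, under $\mathbb E_R$,

$$\mathbb P[a_m<\delta]\le K\delta,\quad\text{and}\quad\sum_{i<j}\log\frac{a_i}{a_j}\text{ has a bounded density for each fixed }j\ge2.\tag{10}$$

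### 3) Pairwise error probabilities

For $j\ge i$, the map $B\mapsto P=B^{\mathsf H}B$ sends Lebesgue measure on $\mathbb C^{j\times i}$ to the measure with density

$$\frac{\pi^{ij}(\det P)^{j-i}}{(2\pi)^{i(i-1)/2}\prod_{l=1}^i(j-l)!}\tag{11}$$

on the positive definite matrices in $\mathbb H_i$. This is the Wishart formula [19] in our normalization.

Let $v_n$ be the density of the image of Lebesgue measure under $y\mapsto y^{\mathsf H}y/n$, and let $w_n$ be the density of $\Omega$. By (11) and Stirling's formula,

$$v_n(S)=(1+o(1))(\pi e)^{nr}\Big(\frac n{2\pi}\Big)^{r^2/2}(\det S)^{n-r},$$

$$w_n(\Omega)=(1+o(1))\Big(\frac n{2\pi}\Big)^{r^2/2}(\det\Omega)^{n-t-r}e^{-n(\operatorname{tr}\Omega-r)},$$

where the $o(1)$ terms depend only on $n$. The first formula gives

$$\log\frac{v_n(S)}{M\pi^{nr}e^{\|W\|^2}}=\Xi-b+\frac{r^2}2\log\frac n{2\pi}-r\log\det S+o(1).\tag{12}$$

The second gives $w_n\le Kn^{r^2/2}$ and

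$$w_n(I_r+E/\sqrt n)=(1+o(1))\Big(\frac n{2\pi}\Big)^{r^2/2}e^{-\|E\|^2/2}\quad\text{for }\|E\|=\tilde O(1).\tag{13}$$

For $\|E\|>\log^2n$, the left side of (13) is at most $e^{-(\log^4n)/K}$.

Fix $y$ of full rank, and let $\bar\Phi$ be Haar distributed. Put $\bar B=\bar\Phi^{\mathsf H}y/\sqrt n$ and $\bar\Omega=S-\bar B^{\mathsf H}\bar B$. Then $\bar B$ has density

$$(n/\pi)^{rt}\pi^{nr}e^{n\operatorname{tr}\bar\Omega}\,w_n(\bar\Omega)/v_n(S).$$

Indeed, the numerator is the density of $(B,\Omega)$ under Lebesgue measure on $y$. By unitary invariance, conditioning on $S$ gives the claim for almost every $S$. It extends to every $S\succ0$ by multiplying $y$ on the right by an invertible matrix.

For a function $\chi$, put $n\bar\ell=n\operatorname{tr}\bar\Omega-\chi(\bar B)$. It follows that

$$\mathbb P[\bar\ell\le\ell]=\frac{\pi^{nr}e^{n\ell}}{v_n(S)}\Big(\frac n\pi\Big)^{rt}I_\chi(S,\ell),\qquad I_\chi(S,\ell)=\int e^{\chi(\bar B)}w_n(\bar\Omega)\,\mathsf k(n\ell-n\bar\ell)\,d\bar B.\tag{14}$$

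The choice $\chi(B)=-n\|B-A\|^2$ gives $n\bar\ell=\|y-\sqrt n\,\bar\Phi A\|^2$. In this case $(n/\pi)^{rt}e^\chi$ is the density of $A+Z/\sqrt n$. Under this density,

$$n\bar\ell=n\operatorname{tr}S-n\|A\|^2-2\sqrt n\,\langle A,Z\rangle$$

is Gaussian with variance $2n\|A\|^2$. Bounding $w_n$ by its maximum, we obtain for all $A\neq0$ and all $\ell$

$$\mathbb P\big[\|y-\sqrt n\,\bar\Phi A\|^2\le n\ell\big]\le\frac{K(\det S)^r}{\sqrt n\,\|A\|}\,e^{-n(\log\det S+r-\ell)}.\tag{15}$$

## Appendix C. Two Reductions for the Case Without CSIT

Assume Conditions 1 and 2, and let $b=O(\log n)$. For a codeword $x$ with $Q$ close to $Q_*$, and an admissible function $\psi_x$ of $(\Theta,\omega)$, put

$$\varepsilon(x)=F(Q,R)+\frac fn(\kappa+\gamma_{\rm E}-\mathbb E_R\psi_x),$$

where $f,\kappa,\mathbb E_R$ are computed for $Q$. We show that this quantity governs both achievability and converse.

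### 1) Achievability

Draw $M$ independent codewords $\sqrt n\,\Phi Q^{1/2}$, where $\Phi$ is Haar distributed and $Q\in\mathcal U$ is independent of $\Phi$, with $Q=Q_*+o(1)$. The decoder minimizes a metric $\ell$. We require

$$n\ell(\bar x,y)\ge\|(I-\bar\Phi\bar\Phi^{\mathsf H})y\|^2-K,\qquad n\ell(x,Y)\le\|W\|^2+K\tag{16}$$

for every codeword $\bar x$ and for the transmitted codeword $x$. Given $(x,H,Y)$, let $P_2$ be the probability that an independent codeword has metric at most $\ell(x,Y)$.

**Lemma 8.** *Fix $\delta,\delta'>0$. Suppose that the following hold for all $x$ in a set $\mathcal X$ of probability at least $1-\delta$.*

1. *On $\mathcal G\cap\{\Xi\ge-\log^4n\}$, we have $-\log(MP_2)\ge\Xi-K\log\det S-K\log n$.*
2. *In the window, $-\log(MP_2)\ge\Xi+\psi_x-o(1)$, where $\psi_x\le\log^3n$ on $\mathcal G$.*
3. *We have $\varepsilon(x)\le\epsilon-\delta'/n$.*

*Then, for large $n$, there is a code with at least $(1-2\delta)M$ codewords and maximal error probability at most $\epsilon$.*

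*Proof:* Fix the first codeword $x\in\mathcal X$. Let

$$\mathcal W=\{\|\omega\|\le3\log n,\ \Xi\ge-\log^4n\},\qquad\mathcal B(\bar x)=\mathcal W\cap\{\ell(\bar x,Y)\le\ell(x,Y)\}.$$

The error probability of the first message is at most

$$P_1=\mathbb P[\mathcal W^c]+\mathbb P\Big[\bigcup_{j\ge2}\mathcal B(X_j)\Big],$$

which is a function of the other codewords $X_2,\dots,X_M$. Since $(1-s)^M\ge e^{-Ms}-1/M$ for $s\in[0,1]$,

$$\mathbb EP_1\le\mathbb P[\mathcal W^c]+\mathbb P[\mathcal W,\,-\log(MP_2)<G]+1/M.$$

On $\mathcal G$ we have $\log\det S=R+\Xi/n+o(1)$, so hypothesis 1 excludes $-\log(MP_2)<G$ above the window. Below the window, $\Xi+\psi_x\le G$. Hypotheses 2 and 3 and Lemma 7 thus give

$$\mathbb EP_1\le\mathbb P[\Xi+\psi_x-o(1)\le G]+O(n^{-3})\le\epsilon-\frac{\delta'-o(1)}n.$$

Next we show that $P_1$ concentrates. The Efron–Stein inequality [20] bounds $\operatorname{Var}P_1$ by $\sum_j\mathbb E(P_1-P_1^{(j)})^2$, where $P_1^{(j)}$ is any function that does not depend on $X_j$. We obtain $P_1^{(j)}$ by deleting $\mathcal B(X_j)$ from the union. With $\mu_h(\bar x)=\mathbb P[\mathcal B(\bar x)|H=h]$, this gives

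$$\operatorname{Var}P_1\le M\sup_h\mathbb E[\mu_h(\bar X)^2].$$

By hypothesis 1, $M\,\mathbb E\mu_h(\bar X)\le e^{2\log^4n}$.

By (6), $\mu_h$ vanishes unless $\|xh\|^2\ge nR/2$, so we assume this. Put $E=(I-\bar\Phi\bar\Phi^{\mathsf H})xh$. For a fixed vector, the fraction of its squared norm outside the span of $\bar\Phi$ has the $\mathrm{Beta}(n-t,t)$ law. Applying this to the largest column of $xh$ gives

$$\mathbb P[\|E\|^2\le\delta_1n]\le n^t(2r\delta_1/R)^{n-t}\le M^{-2}$$

for a small fixed $\delta_1>0$.

By (16), the event $\mathcal B(\bar x)$ implies $\|E\|^2+2\langle E,W\rangle\le\|\bar\Phi^{\mathsf H}W\|^2+2K$. If $\|E\|^2>\delta_1n$, this has probability at most $e^{-n/K}$. Hence

$$\operatorname{Var}P_1\le e^{2\log^4n-n/K}+1/M.$$

By Chebyshev's inequality, $P_1\le\epsilon$ with probability $1-o(1)$. The expected number of messages with error probability at most $\epsilon$ is therefore at least $(1-\delta-o(1))M$. We choose a codebook that attains this number and delete the other codewords. ∎

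### 2) Converse

Let $\tau=(\log^2n)/n$. We give the receiver

$$Y_1=\sqrt{1-\tau}\,xH+W,\qquad Y_2=\sqrt\tau\,xH+W_2,$$

where $W_2$ is an independent copy of $W$. This can only help it, since $\sqrt{1-\tau}\,Y_1+\sqrt\tau\,Y_2$ is an output of (2). With CSIR, the first observation includes $H$, and densities are taken with respect to $dy\,p(h)\,dh$.

We write $S_1,B_1,\Xi_1$ for the statistics of $Y_1$. The symbols $S,B,\Xi$ and the window still refer to $xH+W$.

We take $q=q_1+q_2$, where $q_1\ge0$ is chosen later and

$$q_2(y)=Mn^{-2}e^{-\operatorname{tr}S}/v_n(S),\qquad S=y^{\mathsf H}y/n.$$

Then $\int q_2=O(M/n^2)$. With or without CSIR, $p(Y_1|x)\le\pi^{-nr}e^{\|Z\|^2-\|W\|^2}$. On $\mathcal G\cap\{\Xi\le\log^4n\}$ the matrices $A$ and $S_1$ are bounded, so (12) gives

$$\log\frac{p(Y_1|x)}{q(Y_1)}\le\Xi_1+K\log^2n.\tag{17}$$

We call $x$ *near* if $F(Q,R)\le\epsilon+(\log^5n)/n$. By Condition 2, near codewords have $Q=Q_*+o(1)$.

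**Lemma 9.** *Fix $\delta'>0$, and suppose that $\int q_1\le M(f+o(1))/n$. Suppose also that every near codeword $x$ satisfies*

$$\log\frac{p(Y_1|x)}{q(Y_1)}\le\Xi_1+\psi_x+o(1)\quad\text{in the window},$$

*where $\psi_x\ge-\log^3n$ on $\mathcal G$ and $\varepsilon(x)\ge\epsilon+\delta'/n$. Then, for large $n$, every code with at least $M$ codewords has average error probability greater than $\epsilon$.*

*Proof:* By keeping the best codewords we may assume that there are exactly $M$. Apply Theorem 4 with

$$X_2=\sqrt\tau\,xH,\qquad\hat x(Y_1)=\sqrt\tau\,Y_1(I_r-S_1^{-1}),\qquad L=\log^{3/2}n.$$

The terms subtracted in (3) total at most $(f+o(1))/n$. Put

$$u=\log\frac{p(Y_1|x)}{q(Y_1)}+\beta+\sqrt{2\beta}\,\eta-T-G.$$

It suffices to show that $\mathbb P[u\le0]\ge\epsilon+(f+\delta'-o(1))/n$ for every codeword.

On $\mathcal G\cap\{\Xi\le\log^4n\}$ we have $S_1=S-\tau A^{\mathsf H}A+\tilde O(n^{-3/2})$ and $W^{\mathsf H}Y_1/n=I_r+\tilde O(n^{-1/2})$. Hence, up to $\tilde O(n^{-1/2})$,

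$$\Xi_1=\Xi-\nu\log^2n,\qquad\|X_2-\hat x(Y_1)\|^2=\tau\|Y_1S_1^{-1}-W\|^2=\nu\log^2n.\tag{18}$$

Together with (17), this shows that $u\le0$ on $\mathcal G\cap\{\Xi\le-\log^4n\}$.

Suppose first that $x$ is not near. If $Q$ lies in a small fixed neighborhood of $Q_*$, Lemma 7 with $\psi=\log^4n$ gives $\mathbb P[u\le0]\ge\epsilon+(\log^5n)/(2n)$. Outside that neighborhood, (6) gives $\mathbb P[u\le0]\ge F(Q,R-o(1))-o(1)$. By compactness, this exceeds $\epsilon$ by a positive constant.

Now let $x$ be near. In the window, $\nu$ is bounded away from zero, so (18) gives $\Xi_1+\beta=\Xi+o(1)$. Therefore

$$u\le\Xi+\psi_x+\sqrt{2\nu(h_\Theta)}\,\eta\log n-T-G+o(1).$$

Above the window the right side is positive on $\mathcal G$. Lemma 7, with $\mathbb E\eta=0$ and $\mathbb E[T+G]=1+\gamma_{\rm E}$, now gives $\mathbb P[u\le0]\ge\varepsilon(x)+(f-o(1))/n$. ∎

## Appendix D. Proof of Theorem 5 (No CSI)

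Let $\chi$ be a bounded Lipschitz function that equals $\log p_*$ on $\{\|B\|^2\le2re^R\}$. In the window, $\operatorname{tr}S$ and $\operatorname{tr}S_1$ are less than $2re^R$. We use the metric

$$n\ell(x,y)=n\operatorname{tr}\Omega-\chi(B).$$

It satisfies (16), and $n\ell(x,Y)=\|W\|^2-\|Z\|^2-\chi(B)$.

### 1) Evaluation of $I_\chi$

Choose a basis of $\mathbb C^r$, depending only on the direction of $A$, in which $A^{\mathsf H}A=\operatorname{diag}(\Lambda,0)$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Double subscripts refer to the blocks of sizes $m$ and $r-m$. Put

$$k=r^2-(r-m)^2=2rt-d,\qquad J_0=\frac{\pi^{mt}}{(2\pi)^{m(m-1)/2}\,2^{m(r-m)}\prod_{i=1}^m(t-i)!}.$$

**Lemma 10.** *Suppose that $\|A\|^2\le2re^R$, $\lambda_m\ge\log^{-4}n$, $\|\omega\|\le3\log n$, and $n\ell=\|W\|^2+\tilde O(1)$. Then*

$$I_\chi(S,\ell)=(1+o(1))\frac{\bar p_*(A)J_0(\det\Lambda)^{t-r}}{n\sqrt m}\Big(\frac n{2\pi}\Big)^{\frac{r^2-k+1}2}\exp\Big(-\frac{\|N_{22}\|^2}2-\frac{(\operatorname{tr}N_{11})^2}{2m}\Big).$$

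*Proof:* Put $P=\bar B^{\mathsf H}\bar B$. Almost every $\bar B$ can be written uniquely as

$$\bar B=O\,\big(P_{11}^{1/2},\ P_{11}^{-1/2}P_{12}\big),$$

where $O$ is $t\times m$ with orthonormal columns. The second block is present only if $t<r$. Apply (11) to the first block and a linear substitution to the second. This gives

$$d\bar B=J_0(\det P_{11})^{t-r}\,dP\,dO.$$

Here $dO$ is the invariant probability measure, and $dP$ is Lebesgue measure on the $k$-dimensional subspace of $\mathbb H_r$ with coordinates $(P_{11},P_{12})$.

Let $E=\sqrt n(\bar\Omega-I_r)=\sqrt n(S-I_r-P)$. We use $(E_{11},E_{12})$ as coordinates, which contributes a factor $n^{-k/2}$. We split them into $e=\operatorname{tr}E_{11}/\sqrt m$ and the $k-1$ orthogonal coordinates $E^\perp$.

The claimed value is at least $e^{-K\log^2n}$. By the bound following (13), we may therefore restrict the integral to $|e|,\|E^\perp\|\le\log^2n$. In this region,

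$$P_{11}=\Lambda+\tilde O(n^{-1/2}),\qquad P_{12}=\tilde O(n^{-1/2}),\qquad P_{22}=P_{12}^{\mathsf H}P_{11}^{-1}P_{12}=\tilde O(1/n).$$

Consequently $E_{22}=N_{22}+\tilde O(n^{-1/2})$ and $\chi(\bar B)=\chi(O(\Lambda^{1/2},0))+o(1)$.

Fix $O$ and $E^\perp$. As a function of $e$,

$$n\bar\ell=nr+\sqrt{nm}\,e+\sqrt n\operatorname{tr}E_{22}-\chi(\bar B)$$

is Lipschitz, with derivative $\sqrt{nm}+o(1)$. We replace $e$ by $s=n\ell-n\bar\ell$. The range $s>\log^3n$ is negligible because of the factor $\mathsf k(s)$. Since $n\ell=nr+\sqrt n\operatorname{tr}N+\tilde O(1)$, the range $0\le s\le\log^3n$ lies inside our region, and on it $e=\operatorname{tr}N_{11}/\sqrt m+\tilde O(n^{-1/2})$.

Now apply (13). The integrals over $e$, $E^\perp$, and $O$ contribute the factors $(nm)^{-1/2}$, $(2\pi)^{(k-1)/2}$, and $\bar p_*(A)$, each up to $1+o(1)$. ∎

Take $b=\frac{1-d}2\log n+O(1)$. With $A$ and $\Lambda$ evaluated at $H=h_\Theta$, define

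$$\begin{aligned}\psi={}&-b+\log n+\frac{k-1}2\log\frac n{2\pi}-rt\log\frac n\pi-rR+\frac12\log m-\log J_0\\&+(r-t)\log\det\Lambda+\log\frac{p_*(A)}{\bar p_*(A)}+\|Z\|^2+\frac{\|N_{22}\|^2}2+\frac{(\operatorname{tr}N_{11})^2}{2m}.\end{aligned}$$

The multiples of $\log n$ cancel in this expression.

We call $\Theta$ *regular* if $\lambda_m\ge\log^{-3}n$ at $h_\Theta$. For regular $\Theta$ we set $\psi_x=\psi$. For the other directions we set $\psi_x=-K\log^2n$ in the achievability part and $\psi_x=K\log^2n$ in the converse part. By (10), these directions have probability $O(\log^{-3}n)$, and $\log\det\Lambda$ has an integrable bound that is uniform for $Q$ close to $Q_*$.

The last three terms of $\psi$ have total mean $rt+(r^2-k+1)/2$. Moreover,

$$rt\log(\pi e)-\frac k2\log(2\pi e)-\log J_0=\frac d2-\frac m2\log(2\pi)+\sum_{i=1}^m\log(t-i)!.$$

Together with (8), this gives, whenever $Q=Q_*+o(1)$,

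$$\varepsilon(x)=F(Q,R)+\frac fn\Big(b-\frac{1-d}2\log n-c_{\rm no}+o(1)\Big).\tag{19}$$

### 2) Achievability

Let all codewords have $Q=Q_*$. By (12) and (14),

$$-\log(MP_2)=\Xi-b+\|Z\|^2+\chi(B)+\frac{r^2}2\log\frac n{2\pi}-rt\log\frac n\pi-r\log\det S-\log I_\chi(S,\ell)+o(1).\tag{20}$$

The integrand of $I_\chi$ vanishes unless $\bar B^{\mathsf H}\bar B\preceq S$, so $I_\chi\le Kn^{r^2/2}(\det S)^t$. This proves hypothesis 1 of Lemma 8, and hypothesis 2 for directions that are not regular. For regular directions, hypothesis 2 follows from (20) and Lemma 10.

By (19), hypothesis 3 holds if $b=\frac{1-d}2\log n+c_{\rm no}-\delta+o(1)$. Letting $\delta\to0$ proves the lower bound.

### 3) Converse

Put $\ell_*(S)=\log\det S+r-R$ and

$$q_1(y)=M\,I_\chi(S,\ell_*(S))\,\mathbb 1\{\operatorname{tr}S\le2re^R\}/v_n(S).$$

With $S=B^{\mathsf H}B+\Omega$ and $n\ell=n\operatorname{tr}\Omega-\chi(B)$,

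$$\frac1M\int q_1=\iint_{\operatorname{tr}S\le2re^R}p_*(B)\,w_n(\Omega)\,\mathsf k(n\ell_*(S)-n\ell)\,dB\,d\Omega.$$

If $Q\to Q_*$, the density of $Q^{1/2}H+Z/\sqrt n$ converges to $p_*$ uniformly on compact sets. The double integral is therefore at most

$$(1+o(1))\,\mathbb P[0\le\Xi+\|Z\|^2+\chi(B)\le T],$$

computed for $Q=Q_*$. On $\mathcal G$ this event lies in the window, where $\chi(B)=\chi(Q_*^{1/2}h_\Theta)+o(1)$. As in (9), we obtain $\int q_1\le M(f+o(1))/n$.

For any codeword, $p(Y_1|x)$ equals $\pi^{-nr}e^{-n\operatorname{tr}\Omega}(\pi/n)^{rt}$ times the density of $B_1$. For a near codeword, in the window, this density is $e^{\chi(B_1)+o(1)}$. Hence $\log(p(Y_1|x)/q_1(Y_1))$ equals the right side of (20), with $\Xi_1,S_1,B_1,\ell_*(S_1)$ in place of $\Xi,S,B,\ell$.

Since $n\ell_*(S_1)=\|W\|^2+\Xi_1$, Lemma 10 applies with $\sqrt{1-\tau}\,A$ in place of $A$. For regular $\Theta$ it gives the value $\Xi_1+\psi+o(1)$. For the other directions we use (17).

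Finally, $F(Q,R)\ge\epsilon$. By (19), Lemma 9 applies with $b=\frac{1-d}2\log n+c_{\rm no}+\delta+o(1)$, for every $\delta>0$. ∎

## Appendix E. Proof of Theorem 6 (CSIR)

### 1) The local problem

By Condition 3, $\Psi(\Sigma)\to-\infty$ as $\operatorname{tr}\Sigma\to\infty$, so there is a maximizer $\Sigma$. Put

$$\mathcal K_h=\mathcal N_h+\mathcal L_h\Sigma\mathcal L_h^*,\qquad\mathcal P=\mathbb E_R[\mathcal L_H^*\mathcal K_H^{-1}\mathcal L_H],$$

all computed for $Q_*$. On traceless matrices, the optimality conditions are

$$\mathcal H-\mathcal P\succeq0,\qquad(\mathcal H-\mathcal P)\Sigma=0.\tag{21}$$

In particular, $\mathbb E_R\operatorname{tr}(\mathcal K_H^{-1}\mathcal N_H)=r^2+1-\operatorname{tr}(\mathcal H\Sigma)$. Let $\varphi_h$ be the centered Gaussian density with covariance $\mathcal K_h$.

Consider a codeword with $Q=Q_*+\Delta/\sqrt n$ and $\|\Delta\|=\tilde O(1)$. With $\Gamma_*=I_r+H^{\mathsf H}Q_*H$ and $\ell=\|W\|^2/n$, define

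$$\zeta=(\zeta_1,\zeta_2)=\sqrt n\,\big(\Gamma_*^{-1/2}S\Gamma_*^{-1/2}-I_r,\ \ell-r\big).$$

The map $(S,\ell)\mapsto\zeta$ has Jacobian $n^{(r^2+1)/2}(\det\Gamma_*)^{-r}$.

Let $h_*$ be the point of the ray of $H$ where $C_{Q_*}=R$. Let $\zeta^0$ be $\mathcal L_{h_*}\Delta$ plus the vector (4), evaluated at $h_*$ and at the actual $\omega$. In the window, $H=h_*+\tilde O(n^{-1/2})$ and $\zeta=\zeta^0+\tilde O(n^{-1/2})$. Put

$$\psi_x=-b+\frac12\log n-\frac{r^2}2\log(2\pi)-\log\varphi_{h_*}(\zeta^0).\tag{22}$$

The values of $f$, $\kappa$, and $g(R,\cdot)$ for $Q$ and for $Q_*$ differ by $\tilde O(n^{-1/2})$. Using (8), we obtain

$$\mathbb E_R\psi_x-\kappa-\gamma_{\rm E}=-b+\frac12\log n+c_{\rm rx}+\frac12\langle\Delta,\mathcal P\Delta\rangle+o(1).$$

Next, $\frac d{ds}F(e^sQ_*,R)|_{s=0}=-f\,\mathbb E_R\nu<0$. Hence $\operatorname{tr}Q_*=\rho$, and the gradient of $F(\cdot,R)$ at $Q_*$ is $-\mu I_t$ for some $\mu>0$. By the power constraint, $\Delta=\Delta_0-sI_t$ with $\Delta_0$ traceless and $s\ge0$. Taylor's theorem gives

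$$n(F(Q,R)-\epsilon)=s\big(\mu t\sqrt n+\tilde O(1)\big)+\frac f2\langle\Delta_0,\mathcal H\Delta_0\rangle+o(1).$$

Therefore

$$\varepsilon(x)\ge\epsilon+\frac fn\Big(b-\frac12\log n-c_{\rm rx}+\frac12\langle\Delta_0,(\mathcal H-\mathcal P)\Delta_0\rangle+o(1)\Big),\tag{23}$$

with equality if $s=0$.

### 2) Achievability

Let $\Delta$ be centered Gaussian with covariance $\Sigma$, conditioned on $\|\Delta\|\le\log n$. We use the metric $n\ell(x,y)=\|y-xH\|^2$. It satisfies (16), and (15) gives hypothesis 1 of Lemma 8.

Let $\varphi_{n,h}$ be the density of $\zeta$ when a random codeword is sent over the channel $h$. Given $\Delta$, the vector $\zeta$ is an invertible affine function of $(D,e)$, where $e=\operatorname{tr}D-\operatorname{tr}N=2\langle A,Z\rangle$. The density of $(D,e)$ is the $\mathcal N(0,2\|A\|^2)$ density at $e$, multiplied by

$$n^{-r^2/2}\,\mathbb E\Big[w_n\Big(I_r+\frac{D-A^{\mathsf H}Z-Z^{\mathsf H}A}{\sqrt n}-\frac{Z^{\mathsf H}Z}n\Big)\,\Big|\,2\langle A,Z\rangle=e\Big].$$

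For $h$ in a compact set that excludes $0$, it follows that $\varphi_{n,h}\le K$. By (13) and bounded convergence, $\varphi_{n,h_n}(\zeta_n)\to\varphi_h(\zeta)$ whenever $(h_n,\zeta_n)\to(h,\zeta)$. The convergence is thus locally uniform.

Average (14) over the Gram matrix of the competing codeword, and use (12). In the window this gives

$$-\log(MP_2)=\Xi-b+\frac12\log n-\frac{r^2}2\log(2\pi)-\log\int_0^\infty e^{-s}\varphi_{n,H}\Big(\zeta_1,\zeta_2-\frac s{\sqrt n}\Big)ds+o(1).$$

Fix $K_2$. The integral is $\varphi_{h_*}(\zeta^0)+o(1)$ if $\|\zeta^0\|\le K_2$, and it is always at most $K$. Hypothesis 2 therefore holds with (22), modified by replacing $\varphi_{h_*}(\zeta^0)$ with $K$ when $\|\zeta^0\|>K_2$.

Let $\mathcal X$ consist of the codewords with $\Delta$ in the range of $\Sigma$ and $\|\Delta\|\le K_1$. Choose $K_1$ so that $\mathcal X$ has probability at least $1-\delta$. On $\mathcal X$, the vector $\zeta^0$ has bounded fourth moment. For large $K_2$ the modification thus changes $\mathbb E_R\psi_x$ by at most $\delta/2$.

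By (21), the quadratic term in (23) vanishes on $\mathcal X$. Hence hypothesis 3 holds for $b=\frac12\log n+c_{\rm rx}-\delta+o(1)$. Letting $\delta\to0$ proves the lower bound.

### 3) Converse

By Condition 3 and $\mu>0$, we have $F(Q,R)-\epsilon\ge\|Q-Q_*\|^2/K$ for $Q\in\mathcal U$ close to $Q_*$. Near codewords therefore have $\|\Delta\|=\tilde O(1)$.

Let $z=\sqrt n(C_{Q_*}(h)-R)$. For $|z|\le\sqrt nR/2$, put

$$q_1(y,h)=Mn^{(r^2-1)/2}(\det\Gamma_*)^{-r}\,\varphi_h(\zeta_1,\operatorname{tr}\zeta_1+z)/v_n(S),$$

and put $q_1=0$ otherwise.

The integral of $\varphi_h(\zeta_1,\operatorname{tr}\zeta_1+z)$ over $\zeta_1\in\mathbb H_r$ is a centered Gaussian density in $z$. Its variance is continuous and positive in $h$, so its average over $H$ is $(f+o(1))/\sqrt n$. Hence $\int q_1\le M(f+o(1))/n$.

In the window, replacing $S$ by $S_1$ changes $\zeta_1$ by $\tilde O(n^{-1/2})$. Expanding $\log\det S$ around $\Gamma_*$ gives

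$$\operatorname{tr}\zeta_1+z=\zeta_2+\Xi/\sqrt n+\tilde O(n^{-1/2})=\zeta_2+\tilde O(n^{-1/2}).$$

By (12), $\log(p(Y_1|x)/q_1)=\Xi_1+\psi_x+o(1)$ with $\psi_x$ as in (22). By (21) and (23), Lemma 9 applies with $b=\frac12\log n+c_{\rm rx}+\delta+o(1)$, for every $\delta>0$.

If all codewords have $Q=Q_*$, the whole proof applies with $\Sigma=0$ and $\Delta=0$. The inequality in (21) is then not needed. ∎

## Appendix F. Proof of Theorem 2 (CSIT)

Let $R=C_\epsilon^{\rm tx}$. For each direction $\theta$, let $h_\theta$ be the point of the ray where $\max_QC_Q=R$, and let $Q_\theta$ be the water-filling covariance matrix of $h_\theta$. The norms $\|h_\theta\|$ are bounded above and below.

We have $C_{Q_\Theta}(H)<R$ if and only if $\max_QC_Q(H)<R$. Lemma 7 therefore applies to $Q=Q_\Theta$, with $F=\epsilon$. In this appendix, the constants $K$ do not depend on $K_1$.

### 1) Achievability without CSIR

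Let $b=\frac12\log n-K_1$. Put $U_\theta=(h_\theta^{\mathsf H}Q_\theta h_\theta)^{1/2}h_\theta^+$, where $h^+$ is the pseudoinverse. The singular value decomposition shows that $U_\theta^{\mathsf H}U_\theta=Q_\theta$, and that $A=U_\Theta H$ is a positive semidefinite $r\times r$ matrix.

Message $j$ is sent as $\sqrt n\,\Phi_jU_\Theta$, where the $\Phi_j$ are independent Haar-distributed $n\times r$ matrices. The formulas for $B$ and $\Omega$ in Appendix B, and hence (15), hold with $r$ in place of $t$.

Let $\vartheta(s)=\sqrt s$ for $s>n^{-1/4}$, and $\vartheta(s)=0$ otherwise. For $\iota$ in the integer lattice of an orthonormal basis of $\mathbb H_r$, put

$$\hat A_\iota=\vartheta(S-I_r)+\iota/\sqrt n.$$

The decoder minimizes over $j$ the two-part description length (in the sense of [21])

$$\min_{\iota:\ \|\hat A_\iota\|^2\ge R/4}\Big\{\|Y-\sqrt n\,\Phi_j\hat A_\iota\|^2+(r^2+1)\log(1+\|\iota\|)\Big\}.$$

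Let $\iota_0$ be a lattice point nearest to $\sqrt n(A-\hat A_0)$. On $\mathcal G\cap\{\Xi\ge-\log^4n\}$ we have $\|A\|^2\ge R-o(1)$, so $\iota_0$ is allowed in the minimum. For the transmitted $\Phi$,

$$\|Y-\sqrt n\,\Phi\hat A_{\iota_0}\|^2\le\|W\|^2+K(1+\|Z\|).$$

For a competitor, we apply (15) to each $\iota$ and use $\sum_\iota(1+\|\iota\|)^{-r^2-1}<\infty$. This yields

$$-\log(MP_2)\ge\Xi+K_1-r\log\det S-K\big(1+\|Z\|+\log(1+\|\iota_0\|)\big).\tag{24}$$

Here $\log(1+\|\iota_0\|)\le K(\log n+\log\det S)$, so $MP_2\le n^{-3}$ above the window.

Inside the window, $\|\iota_0\|\le K\sqrt n$. Let $\mu\le e^R$ be the smallest positive eigenvalue of $h_\Theta^{\mathsf H}Q_\Theta h_\Theta$. If $\mu<4n^{-1/4}$, then $\|\iota_0\|\le K\mu^{-2}$.

If $\mu\ge4n^{-1/4}$, the spectra of $A^2$ and $S-I_r$ lie in $[-n^{-1/4},n^{-1/4}]\cup[\mu/2,\infty)$. On this set $\vartheta$ is Lipschitz with constant $3/\sqrt\mu$. Expanding in the two eigenbases shows that the same constant applies in the Frobenius norm. Since $\vartheta(A^2)=A$, we get $\sqrt n\|\hat A_0-A\|\le K\|\omega\|/\sqrt\mu$.

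In both cases, (24) gives $-\log(MP_2)\ge\Xi+\psi$ in the window, where

$$\psi=K_1-K\big(1+\|\omega\|+\min\{|\log\mu|,\log n\}\big).$$

If water-filling activates $j$ modes, then $j\log(1+\mu)=R-\sum_{i<j}\log(a_i/a_j)$. By (10), $\mathbb P[\mu<\delta]\le K\delta$ under $\mathbb E_R$. Hence $\mathbb E_R\psi\ge K_1-K$.

An error requires one of two events. The first is $\mathcal G^c\cup\{\Xi+\psi\le0\}$. For every codeword, its probability is at most $\epsilon-f(K_1-K)/n$ by Lemma 7. The second is that the first does not occur and some competitor has a metric no larger than that of the transmitted codeword. By the union bound and (9), its average probability over the ensemble is at most $2f/n$.

By Markov's inequality, some codebook has at least $M/2$ codewords for which the second probability is at most $4f/n$. For large $K_1$, these form a code with maximal error probability at most $\epsilon$.

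### 2) Converse with CSIR

Let $b=\frac12\log n+K_1$. A subscript $\circ$ marks quantities computed from $A_\circ=Q_\Theta^{1/2}H$. Put $z=\sqrt n(\log\det\Gamma_\circ-R)$ and

$$q=q_2+Mn^{(r^2-1)/2}\,e^{-|z|-\sqrt n\|S-\Gamma_\circ\|}/v_n(S),$$

with $q_2$ as in Appendix C. Then $\int q\le KM/n$. Since the decoding regions are disjoint, the average error probability is at least

$$\mathbb P[u\le0]-K/n,\qquad u=\log\frac{p(Y|J,H)}{q(Y,H)}.$$

Fix a message. The matrix $Q$ of its codeword is now an arbitrary function of $H$. We compare this codeword with one that uses $Q_\Theta$.

Let $O$ be a real-linear isometry of $\mathbb C^{t\times r}$, depending on $H$, that maps $A\Gamma^{-1}$ to a nonnegative multiple of $A_\circ\Gamma_\circ^{-1}$. Put

$$Z_\circ=OZ,\qquad N_\circ=N+(Z_\circ^{\mathsf H}Z_\circ-Z^{\mathsf H}Z)/\sqrt n.$$

This leaves $\Omega$ unchanged. Hence $\omega_\circ=(Z_\circ,N_\circ)$ has the law of $\omega$ and is independent of $H$. Define $\xi_\circ$ and $\Xi_\circ$ from $(A_\circ,\omega_\circ)$. We work on the event that $\|\omega\|$ and $\|\omega_\circ\|$ are at most $3\log n$, and we write $H=sh_\Theta$.

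*Case $z<-\log^{3/2}n$.* Here $1-s\ge(\log^{3/2}n)/(K\sqrt n)$. The function $e^{C_Q(sh_\Theta)}$ is a polynomial in $s^2$ with nonnegative coefficients, so it is at most $1+s^2(e^R-1)$. By (6), $\Xi\le-\sqrt n$. By (12) and $q\ge q_2$, we have $u\le0$.

*Case $|z|\le\log^{3/2}n$.* Here $|s-1|\le K|z|/\sqrt n$, and $\Gamma$ and $\Gamma_\circ$ are bounded. Put $\sigma=\sqrt n\|\Gamma-\Gamma_\circ\|$. Optimality of $Q_\Theta$ at $h_\Theta$ gives

$$\big\langle(I_r+h_\Theta^{\mathsf H}Q_\Theta h_\Theta)^{-1},\,\Gamma-\Gamma_\circ\big\rangle\le0.$$

Strong concavity of $\log\det$ on bounded sets then yields

$$n\log\det\Gamma\le n\log\det\Gamma_\circ+K|z|\sigma-\sigma^2/K.$$

The quantity $\|A\Gamma^{-1}\|^2=\operatorname{tr}(\Gamma^{-1}-\Gamma^{-2})$ is Lipschitz in $\Gamma$, and it is bounded away from zero at $\Gamma_\circ$. By the choice of $O$,

$$\sqrt n\,|\xi-\xi_\circ|\le K\sigma\|\omega_\circ\|+K\|\omega_\circ\|^2.$$

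Also, $\sqrt n\|S-\Gamma_\circ\|\le\sigma+K(1+\|\omega_\circ\|)$. We insert these bounds into (6) and (12) and maximize over $\sigma$. The result is

$$u\le\Xi_\circ-K_1+K(1+z^2+\|\omega_\circ\|^2).$$

If $\Xi_\circ<-\log^4n$, the right side is negative. If $|\Xi_\circ|\le\log^4n$, then (6) gives $z=-\xi_\circ+o(1)$, and so $z^2\le K(1+\|\omega_\circ\|^2)$.

*Case $z>\log^{3/2}n$.* Here $\Xi_\circ>\log^4n$ by (6).

In all cases, $\Xi_\circ-K_1+K(1+\|\omega_\circ\|^2)\le0$ implies $u\le0$. By Lemma 7, the average error probability is at least $\epsilon+(fK_1-K)/n$, which exceeds $\epsilon$ for large $K_1$. Since $M^*_{\rm tx}\le M^*_{\rm rt}$, the theorem follows. ∎

## Appendix G. Proof of Proposition 1

Let $\mathcal A_c=\{A:\log\det(I_r+A^{\mathsf H}A)<c\}$. For $Q\succ0$,

$$F(Q,c)=(\det Q)^{-r}\int_{\mathcal A_c}p(Q^{-1/2}A)\,dA.$$

In particular, $F$ is smooth in $Q\succ0$. As $c\to0$, the set $\mathcal A_c$ shrinks to the origin. Hence $F(Q,c)/(p(0)\operatorname{vol}\mathcal A_c)$ converges to $(\det Q)^{-r}$, together with its first two derivatives, uniformly on compact sets of positive definite matrices.

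Choose $\delta\in(0,\rho/t)$ with $\delta\rho^{t-1}<(\rho/t)^t$. Suppose that $Q\in\mathcal U$ has an eigenvalue at most $\delta$. Raising all such eigenvalues to $\delta$ gives a matrix $Q'\succeq Q$ with $\delta I_t\preceq Q'\preceq\rho I_t$ and $\det Q'\le\delta\rho^{t-1}$. For small $c$, uniformly in $Q$,

$$F(Q,c)\ge F(Q',c)>F\big((\rho/t)I_t,c\big).$$

Every minimizer therefore lies in the compact convex set $\{Q\in\mathcal U:Q\succeq\delta I_t\}$.

On this set the Hessian of $(\det Q)^{-r}$ is positive definite. For small $c$, so is the Hessian of $F(\cdot,c)$, and the minimizer is unique.

Finally, $\min_QF(Q,c)\ge F(\rho I_t,c)>0$ for every $c>0$. Hence $C_\epsilon^{\rm no}\to0$ as $\epsilon\to0$. ∎
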